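# Polylogarithmic Size Bounds for Two-Layered Perceptrons That Approximate Bounded Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many hidden nodes a two-layered perceptron with the hard-limiting response function needs to classify a fixed bounded polyhedral subset of $\mathbb R^N$, $N\ge2$, up to an error of volume $\varepsilon$. Let $d=2\lfloor N/2\rfloor$. We prove that the checkerboard with $2^N$ cells requires $\Omega(\log^d(1/\varepsilon))$ hidden nodes, whatever the weights. We also prove that $O(\log^d(1/\varepsilon)\log^*(1/\varepsilon))$ hidden nodes suffice for every bounded polyhedral subset, convex or not, where $\log^*$ is the iterated logarithm. The worst-case exponent is therefore exactly $d$, and we show that each of the exponents $1,\dots,d$ occurs. For the checkerboard in two and three dimensions the order is exactly $\log^2(1/\varepsilon)$. Corresponding bounds hold for the exact classification of a checkerboard whose cells are separated by narrow gaps.

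*Key words:* classification, multi-layered perceptrons, lower bounds, approximation

## 1 Introduction

Three-layered perceptrons can classify every subset of $\mathbb R^N$ that is a Boolean combination of finitely many half-spaces. Two-layered perceptrons cannot, the standard counterexample being two squares that touch at a corner. The obstructions have been studied by Gibson and Cowan [7], Zwietering, Aarts and Wessels [13], Gibson [6], and Brightwell, Kenyon and Paugam-Moisy [3]. They disappear once an error of volume $\varepsilon>0$ is allowed, as follows from Cybenko [4]. This raises a quantitative question: how many hidden nodes does it take to make up for the missing layer?

The closest earlier work is Section 3.1 of [13]. It gives a necessary condition for exact classification and considers two planar subsets that violate it. For these it reports approximations with about $|\log\varepsilon|$ and $1/\varepsilon$ hidden nodes, respectively. Its authors expect the number of nodes to diverge as $\varepsilon\downarrow0$, but prove no lower bound. They also suggest that the second estimate can be improved, pointing to a general upper bound $O(\varepsilon^{-(N-1)/2})$ of Cybenko [5]. The later papers [3, 6] concern the existence of exact classifiers. More recently, Khalife, Cheng and Basu [8] and Kong et al. [9] have represented the checkerboard exactly, using additional layers. We know of no earlier work that determines the rate for two layers.

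In this paper we determine how far the estimates of [13] can be improved. Put $d=2\lfloor N/2\rfloor$.

- Every polyhedral subset that violates the necessary condition of [13] needs $\Omega(\log(1/\varepsilon))$ hidden nodes. The first estimate therefore has the optimal order.
- Every bounded polyhedral subset can be approximated with $O(\log^d(1/\varepsilon)\log^*(1/\varepsilon))$ hidden nodes. For such subsets, both $1/\varepsilon$ and Cybenko's bound can thus be replaced by a polylogarithmic bound.
- The checkerboard needs $\Omega(\log^d(1/\varepsilon))$ hidden nodes. Only the factor $\log^*$ remains in question, and for checkerboards in two and three dimensions we remove it.

The constants depend on the dimension and the subset. Both bounds come from one observation. Suppose that a hidden node is antisymmetrized over the sign changes of an even number of coordinates, and that these coordinates are put on a logarithmic scale. The result is then supported on a set of bounded volume. A classifier of the checkerboard has to cover a large region with such sets. Conversely, suitably placed copies add up to a nearly constant function.

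Several ingredients are borrowed. Summing over sign changes against parity is a classical device; compare Minsky and Papert [10]. In the plane the support is the amoeba of a line, whose area $\pi^2/2$ is computed in Passare [11]. Obtaining a network by sampling an integral representation is familiar from Barron [2]. The reduction of a general subset to short products of signs is due to Varchenko and Gelfand [12].

Section 2 fixes the notation. Section 3 gives the lower bound, the upper bound and their application to checkerboards. Section 4 discusses what remains open. The lemmas are proved in the appendix.

## 2 Preliminaries

Throughout, $N\ge2$ and $d=2\lfloor N/2\rfloor$. Let $\Theta(\lambda)=1$ for $\lambda\ge0$ and $\Theta(\lambda)=0$ otherwise. A *sum of size $L$* is a function

$$F(x)=a_0+\sum_{j=1}^L a_j\,\Theta(w_j\cdot x+b_j)$$

with arbitrary real parameters. The corresponding two-layered perceptron (2-LP) has $L$ hidden nodes and classifies the subset $\{F\ge0\}$.

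As in [13], $U$ denotes the collection of finite unions of finite intersections of open or closed half-spaces. We call its members *polyhedral*. For $V\in U$, let $L_\varepsilon(V)$ be the least size of a sum $F$ for which the symmetric difference of $V$ and $\{F\ge0\}$ has volume at most $\varepsilon$. Let $L_{\rm ex}(V)$ be the least size of a sum with $V=\{F\ge0\}$. Either number is $\infty$ if no such sum exists.

We assume $0<\varepsilon<1/8$. Logarithms are natural, and $\log^*T$ is the number of times the logarithm must be applied to $T$ to reach a value of at most 1. The norm $\|\cdot\|$ is the maximum norm. Cubes and boxes are axis-parallel. Products such as $sy$ and exponentials $e^u$ of vectors are taken coordinatewise. The letters $c$ and $C$ denote positive constants that may change from line to line.

We use two known facts. The first is the device behind Lemma 3 of [13].

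**Proposition 1** *Let $F$ be a sum of size $L$, and let $E=\{x\mid \delta_i\le|x_i|\le M \text{ for all } i\}$, where $0\le\delta_i\le M$. Then $\{F\ge0\}\cap E$ is classified by a 2-LP with at most $L+4N$ hidden nodes.*

Indeed, the number $H(x)$ of constraints of $E$ violated by $x$ is a sum of size at most $4N$, and one takes $F-BH$ with $B>\max|F|$.

The second is the general Lovász local lemma [1], with the weight of each event taken to be twice its probability.

**Proposition 2** *Consider finitely many events, each determined by some members of a finite family of independent random variables. Suppose that, for each event, the probabilities of all events that share a variable with it, itself included, add up to at most $1/4$. Then with positive probability none of the events occurs.*

Finally, we introduce the function on which both bounds rest. Write $\operatorname{sgn}\lambda=\Theta(\lambda)-\Theta(-\lambda)$ and $\chi(y)=\prod_i\operatorname{sgn}y_i$. For **even** $k\ge2$ and $y,u\in\mathbb R^k$, define

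$$K(y)=\frac12\sum_{s\in\{-1,1\}^k}\chi(s)\operatorname{sgn}(s\cdot y-1),\qquad \kappa(u)=K(e^u),\qquad \alpha_k=\operatorname{vol}\{\kappa\ne0\}. \tag{1}$$

Then $|K|\le2^k$, and $K(sy)=\chi(s)K(y)$ for every sign vector $s$. For $k=2$ and $y_1,y_2>0$ the definition reduces to

$$K(y)=\tfrac12\big(\operatorname{sgn}(y_1+y_2-1)-\operatorname{sgn}(|y_1-y_2|-1)\big)\ \ge\ 0. \tag{2}$$

Up to a null set, this is the indicator of the pairs for which $1,y_1,y_2$ are the sides of a triangle.

## 3 Main results

We first record that the support of $\kappa$ becomes exponentially thin away from the origin, and that the integral of $\kappa$ does not vanish. Put

$$\rho(u)=\frac{\min_s|s\cdot e^u-1|}{\max(1,e^{u_1},\dots,e^{u_k})},\qquad A=\{u\in\mathbb R^k\mid\rho(u)\le12e^{-\|u\|}\}.$$

**Lemma 1** *Let $k\ge2$ be even.*

*(i) If $\kappa(u)\ne0$, then $\rho(u)\le2e^{-\|u\|}$.*

*(ii) For all $u,v$ we have $|\rho(u)-\rho(v)|\le2(k+1)\|u-v\|$.*

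*(iii) For every unit cube $Q$ and $\tau>0$ we have $\operatorname{vol}\{u\in Q\mid\rho(u)\le\tau\}\le C\tau$, where $C$ depends only on $k$.*

*(iv) The set $A$ has finite volume. In particular, $\alpha_k<\infty$.*

**Lemma 2** *For even $k\ge2$ we have $\int_{\mathbb R^k}\kappa(u)\,du=(-1)^{k/2+1}\pi^k/2$.*

Hence $\alpha_k>0$, and (2) gives $\alpha_2=\pi^2/2$, in agreement with [11]. Section 3.1 derives a lower bound from the finiteness of $\alpha_k$. Section 3.2 derives an upper bound from the two lemmas together. Section 3.3 compares the bounds.

### 3.1 A necessary number of hidden nodes

Let $r\ge1$. We say that $V$ has a *twist of order $r$* if there are an even $k$ with $r\le k\le N$, a number $\gamma\in(0,1)$, and affine coordinates $x_1,\dots,x_N$ such that

$$x\in V\iff x_1x_2\cdots x_k>0$$

holds for all $x$ satisfying

$$0<|x_i|\le1\quad(i\le r),\qquad \gamma\le|x_i|\le1\quad(r<i\le k),\qquad |x_i|\le1\quad(i>k).$$

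Thus $V$ contains a parity pattern in $k$ coordinates, $r$ of which may come arbitrarily close to zero.

**Theorem 1** *If $V\in U$ has a twist of order $r$, then $L_\varepsilon(V)\ge c\log^r(1/\varepsilon)-C$, where $c$ and $C$ depend only on $V$.*

**Proof** The following lemma limits what each hidden node can achieve.

**Lemma 3** *Let $k\ge2$ be even and let $F$ be a sum of size $L$ on $\mathbb R^k$. Let $\Gamma$ be the set of $u\in\mathbb R^k$ such that, for every sign vector $s$, we have $F(se^u)\ge0$ if and only if $\chi(s)=1$. Then $\operatorname{vol}\Gamma\le\alpha_kL$.*

Take a sum of size $L$ whose error has volume at most $\varepsilon$. Passing to the coordinates of the twist multiplies volumes by a constant $D$. By Fubini's theorem, we can fix $x_{k+1},\dots,x_N$ in $[-1,1]$ so that the error in the resulting slice has $k$-dimensional volume at most $D\varepsilon$. Let $F$ be the restriction of the sum to this slice, and let $\Gamma$ be as in Lemma 3.

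Put $T=\log(1/\varepsilon)$ and

$$S=\{u\in(-\infty,0]^k\mid u_1+\dots+u_r\ge-T,\ \ u_i\ge\log\gamma\text{ for }i>r\}.$$

For $u\in S\setminus\Gamma$, one of the reflections $se^u$ is misclassified. The image of $S\setminus\Gamma$ under $u\mapsto e^u$ therefore has volume at most $D\varepsilon$. On $S$ the Jacobian of this map is at least $\varepsilon\gamma^{k-r}$, so $\operatorname{vol}(S\setminus\Gamma)\le D\gamma^{r-k}$. Lemma 3 now yields

$$\alpha_kL\ \ge\ \operatorname{vol}S-D\gamma^{r-k}\ =\ \frac{\log^{k-r}(1/\gamma)}{r!}\,T^r-D\gamma^{r-k}. \tag{3}$$

This proves the theorem. $\square$

The hypothesis of the next corollary is the failure of the necessary condition in Theorem 1 of [13].

**Corollary 1** *Let $V\in U$. Suppose that a hyperplane with open sides $W^+$ and $W^-$ meets two open balls $B_1$ and $B_2$. Suppose that $B_1\cap W^+$ and $B_2\cap W^-$ lie in $V$, while $B_1\cap W^-$ and $B_2\cap W^+$ lie outside $V$. Then $L_\varepsilon(V)\ge c\log(1/\varepsilon)-C$.*

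**Proof** Choose points $p_1\in B_1$ and $p_2\in B_2$ on the hyperplane. They are distinct, because $V$ lies on different sides near them. Choose affine coordinates with $W^+=\{x_1>0\}$, $p_1=(0,1,0,\dots,0)$ and $p_2=-p_1$. Rescale the coordinates other than $x_2$, and take $\gamma$ close to 1, so that the two boxes forming $\{\|x\|\le1,\ |x_2|\ge\gamma\}$ lie in the respective balls. This is a twist of order 1 with $k=2$. $\square$

The subsets in Figures 1a and 1b of [13] are given there as violations of this condition. The estimate $|\log\varepsilon|$ reported for the first of them therefore cannot be improved by more than a constant factor.

### 3.2 A sufficient number of hidden nodes

The order of a twist is at most $d$. The next theorem shows that no other feature of a bounded polyhedral subset can force a larger exponent.

**Theorem 2** *If $V\in U$ is bounded, then $L_\varepsilon(V)\le C\log^d(1/\varepsilon)\log^*(1/\varepsilon)$, where $C$ depends only on $N$ and $V$.*

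**Proof** We use two lemmas. The first replaces the integral of Lemma 2 by a finite sum, uniformly over a large box of translations. Its difficulty is that the thin, unbounded parts of many distant translates of $\kappa$ might pass through the same point.

**Lemma 4** *Let $k\ge2$ be even, $\eta>0$ and $T\ge2$. Let $\Omega\subseteq\mathbb R^k$ be a box with integer vertices and side lengths $T_1,\dots,T_k\in[1,T]$. Then there are a finite set $P\subseteq\mathbb R^k$ and a real number $\beta$ such that*

$$\Big|\beta\sum_{p\in P}\kappa(t-p)-1\Big|\le\eta\qquad\text{for all }t\in\Omega,$$

*and $|P|\le C\,T_1\cdots T_k\log^*T$. The constant $C$ depends only on $k$ and $\eta$.*

**Lemma 5** (Varchenko and Gelfand [12]) *Let $f_1,\dots,f_n$ be non-constant affine functions on $\mathbb R^N$. On the set where none of them vanishes, every real function of $\operatorname{sgn}f_1,\dots,\operatorname{sgn}f_n$ is a linear combination of products of at most $N$ of these signs.*

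We first approximate a product of $d+1$ signs. Take $k=d$. For affine functions $\ell_0,\dots,\ell_d$, a finite set $P\subseteq\mathbb R^d$ and a number $\beta$, define

$$G(x)=\frac\beta2\sum_{p\in P}\ \sum_{s\in\{-1,1\}^d}\chi(s)\operatorname{sgn}\Big(\sum_{i=1}^ds_ie^{-p_i}\ell_i(x)-\ell_0(x)\Big). \tag{4}$$

This is a sum of size $2^{d+1}|P|$. Suppose that no $\ell_i$ vanishes at $x$, and put $t_i=\log|\ell_i(x)/\ell_0(x)|$. Factor $\ell_0(x)$ out of each argument in (4), and use $K(sy)=\chi(s)K(y)$. Since $d$ is even, we obtain

$$G(x)=\Big(\prod_{i=0}^d\operatorname{sgn}\ell_i(x)\Big)\cdot\beta\sum_{p\in P}\kappa(t-p). \tag{5}$$

Now let $Q$ be a cube centred at the origin that contains $V$. Let $f_1,\dots,f_n$ be non-constant affine functions whose signs determine membership of $V$, scaled so that $|f_i|\le1$ on $Q$. Put

$$Q_\delta=\{x\in Q\mid |f_i(x)|\ge\delta\text{ for all }i\}.$$

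Since $Q\setminus Q_\delta$ lies in $n$ slabs of width $O(\delta)$, we can take $\delta=c\varepsilon\le\varepsilon$ with $\operatorname{vol}(Q\setminus Q_\delta)\le\varepsilon$.

By Lemma 5, on $Q_\delta$ the indicator of $V$ equals a linear combination $\sum_jc_j\Pi_j$ that does not depend on $\delta$. Each $\Pi_j$ is a product of at most $N\le d+1$ signs. Padding with the constant function 1, we may assume that it has exactly $d+1$ factors.

For each of these products and each $x\in Q_\delta$, the vector $t$ in (5) lies in $\Omega=[-T,T]^d$, where $T=\lceil\log(1/\delta)\rceil$. Apply Lemma 4 to $\Omega$ with $\eta=1/(3+3\sum_j|c_j|)$, and let $G_j$ be the sum (4) belonging to $\Pi_j$. Then $F=\sum_jc_jG_j$ has size at most $CT^d\log^*T$, and

$$|F(x)-\mathbf 1_V(x)|\le\tfrac13\qquad\text{for all }x\in Q_\delta. \tag{6}$$

By Proposition 1, the subset $\{F-\frac12\ge0\}\cap Q$ is classified with at most $4N$ further nodes. It differs from $V$ only within $Q\setminus Q_\delta$. $\square$

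Formula (5) explains the rounding in $d=2\lfloor N/2\rfloor$: a product of $d+1$ signs requires only $d$ logarithmic coordinates.

### 3.3 Checkerboards

For $1\le r\le N$ and $0\le\delta<1/8$, define

$$E_r(\delta)=\{x\in[-1,1]^N\mid |x_i|\ge\delta\text{ for }i\le r,\ \ |x_i|\ge\tfrac12\text{ for }i>r\},$$

$$X_r(\delta)=\{x\in E_r(\delta)\mid x_1x_2\cdots x_N>0\}.$$

The subset $X_N(0)$ is the checkerboard with $2^N$ cells. For $\delta>0$, the subset $X_r(\delta)$ consists of $2^{N-1}$ disjoint closed boxes, bounded by $4N$ hyperplanes in all.

**Theorem 3** *Let $1\le r\le N$ and $\nu=\min(r,d)$. With constants depending only on $N$, we have*

$$c\log^\nu(1/\varepsilon)-C\ \le\ L_\varepsilon(X_r(0))\ \le\ C\log^\nu(1/\varepsilon)\log^*(1/\varepsilon), \tag{7}$$

*and, for $0<\delta<1/8$,*

$$c\log^\nu(1/\delta)\ \le\ L_{\rm ex}(X_r(\delta))\ \le\ C\log^\nu(1/\delta)\log^*(1/\delta). \tag{8}$$

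*For $N=2$ and $N=3$, both upper bounds hold without the factor $\log^*$.*

**Proof** The subset $X_r(0)$ has a twist of order $\nu$ with $k=d$ and $\gamma=1/2$. For odd $N$, use $4x_N-3$ as the last coordinate, which restricts $x_N$ to $[\frac12,1]$. Theorem 1 gives the lower bound in (7).

For the lower bound in (8), take a sum that classifies $X_r(\delta)$ exactly, and fix $x_N=1$ if $N$ is odd. The set $\Gamma$ of Lemma 3 then contains $[\log\delta,0]^\nu\times[-\log2,0]^{d-\nu}$. Hence

$$\alpha_d\,L_{\rm ex}(X_r(\delta))\ge(\log2)^{d-\nu}\log^\nu(1/\delta). \tag{9}$$

For the upper bound in (8), use (4) with $\ell_i=x_i$ for $1\le i\le d$. Take $\ell_0=1$ if $N$ is even and $\ell_0=x_N$ if $N$ is odd. For $x\in E_r(\delta)$, the vector $t$ lies in

$$\Omega=[-T,T]^\nu\times[-1,1]^{d-\nu},\qquad T=\lceil\log(1/\delta)\rceil.$$

Lemma 4 with $\eta=1/2$, together with (5), gives a sum $G$ of size at most $CT^\nu\log^*T$ such that $\operatorname{sgn}G(x)=\chi(x)$ throughout $E_r(\delta)$. Proposition 1 completes the construction.

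For $N=2,3$ we have $d=2$, and Lemma 4 is not needed. By (2), $\kappa$ is non-negative and equals 1 on the square $(-\log2,\log\frac32)^2$, whose side is $\log3>1$. Taking $P=\Omega\cap\mathbb Z^2$ and $\beta=1$ therefore gives $\sum_p\kappa(t-p)\ge1$ on $\Omega$. So $G$ again has the required sign, and now $|P|\le CT^\nu$.

Finally, $X_r(0)\setminus X_r(\delta)$ has volume at most $N2^N\delta$. The upper bounds for $L_\varepsilon$ follow from those for $L_{\rm ex}$ with $\delta=\varepsilon/(N2^N)$. $\square$

In the plane, (3) and (9) give explicit constants. For the two touching squares, and for the two squares separated by a gap, we find

$$L_\varepsilon\big([0,1]^2\cup[-1,0]^2\big)\ge\frac{\log^2(1/\varepsilon)-2}{\pi^2},\qquad L_{\rm ex}\big([\delta,1]^2\cup[-1,-\delta]^2\big)\ge\frac{2}{\pi^2}\log^2(1/\delta).$$

Both bounds are attained up to a constant factor.

## 4 Discussion and concluding remarks

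For a fixed bounded polyhedral subset, a second hidden layer removes the error altogether, but doing without it costs only a polylogarithmic number of nodes. The worst-case exponent is $2\lfloor N/2\rfloor$, and by Theorem 3 every integer exponent from 1 up to this value occurs. The lower bounds allow arbitrary weights and use only the sign of the output sum. The construction achieves more than the right sign: by (6), its output sum is uniformly close to the indicator in $Q$, outside thin slabs around the defining hyperplanes.

There is also a consequence for exact classification. The construction in Theorem 2 of [13] uses one hidden node for each half-space in a decomposition of the subset. The subsets $X_r(\delta)$ with $\delta>0$ are exactly classifiable and have only $4N$ bounding hyperplanes, yet their minimal size is governed by the width of the gaps, at the rate given in (8).

We have not determined whether the factor $\log^*$ is needed in Theorem 2, or in Theorem 3 for $N\ge4$. It enters only through the distant translates in Lemma 4. Nor have we optimized the dependence on $N$, which is at least exponential in our construction. A further open question is whether every bounded polyhedral subset has an integer exponent, and how that exponent can be read off from its faces.

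## Appendix

### Proof of Lemma 1

Write $y=e^u$.

(i) Suppose $K(y)\ne0$. Fix $i$, and pair the sign vectors in (1) that differ only in coordinate $i$. Some pair does not cancel. Its two values of $s\cdot y-1$ differ by $2y_i$ and have different signs, so $|s\cdot y-1|\le2y_i$ for both.

Next pair $s$ with $-s$. As $k$ is even, $\chi(-s)=\chi(s)$. Moreover, $\operatorname{sgn}(\lambda-1)+\operatorname{sgn}(-\lambda-1)=0$ whenever $|\lambda|>1$. Hence some $s$ has $|s\cdot y|\le1$, and so $|s\cdot y-1|\le2$. Together these give

$$\rho(u)\le\frac{2\min(1,y_1,\dots,y_k)}{\max(1,y_1,\dots,y_k)}\le2e^{-\|u\|}.$$

(ii) With $\mu=\max(0,u_1,\dots,u_k)$, we have $\rho(u)=\min_s|\sum_is_ie^{u_i-\mu}-e^{-\mu}|$. Each of the $k+1$ exponents is non-positive and 2-Lipschitz in $u$, and the exponential function is 1-Lipschitz on $(-\infty,0]$.

(iii) We may assume $\tau\le1/(4k)$. Suppose that $|s\cdot y-1|\le\tau e^\mu$. Then $y_i\ge e^\mu/(2k)$ for some $i$. This is clear if $\mu>0$, and for $\mu=0$ it follows from $s\cdot y\ge1/2$. Dividing by $y_i$ gives

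$$|1-ae^{-u_i}|\le2k\tau,\qquad\text{where } a=s_i\Big(1-\sum_{j\ne i}s_jy_j\Big).$$

For fixed $s$, $i$ and $(u_j)_{j\neq i}$, this confines $u_i$ to an interval of length at most $\log\frac{1+2k\tau}{1-2k\tau}\le8k\tau$. Integrate over the other coordinates, and sum over the $k2^k$ choices of $i$ and $s$.

(iv) By (iii), for $n\in\mathbb Z^k$ the part of $A$ in $n+[0,1]^k$ has volume at most $Ce^{-\|n\|}$. These numbers have a finite sum. By (i), $\{\kappa\neq0\}\subseteq A$. $\square$

### Proof of Lemma 2

We have $\operatorname{sgn}\lambda=\frac2\pi\lim_{R\to\infty}\int_0^R\frac{\sin r\lambda}{r}\,dr$, and the truncated integrals are bounded uniformly in $R$ and $\lambda$. Also,

$$\sum_s\chi(s)e^{\mathrm ir(s\cdot y-1)}=e^{-\mathrm ir}\prod_{j=1}^k(2\mathrm i\sin ry_j).$$

Taking imaginary parts, we find, with bounded convergence,

$$K(y)=c_k\lim_{R\to\infty}\int_0^R\frac{\sin r}{r}\prod_{j=1}^k\sin(ry_j)\,dr,\qquad c_k=\frac{(-1)^{k/2+1}2^k}{\pi}.$$

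For $B>1$ and $z>0$, put $\omega_B(z)=e^{-z/B}-e^{-Bz}$. This function takes values in $[0,1]$ and tends to 1 as $B\to\infty$. The measure $\omega_B(z)\,dz/z$ is finite, and

$$g_B(r):=\int_0^\infty\sin(rz)\,\omega_B(z)\frac{dz}z=\arctan(Br)-\arctan(r/B).$$

Bounded convergence and Fubini's theorem give

$$\int_{(0,\infty)^k}K(y)\prod_{j=1}^k\omega_B(y_j)\frac{dy_j}{y_j}=c_k\lim_{R\to\infty}\int_0^R\frac{\sin r}r\,g_B(r)^k\,dr. \tag{10}$$

Let $B\to\infty$. Since $\kappa$ is integrable by Lemma 1, the left side tends to $\int\kappa$.

On the right, $0\le g_B\le\pi/2$, and $g_B$ has total variation at most $\pi$. Thus $g_B^k$ and its total variation are bounded uniformly in $B$. Since $|\int_R^{R'}r^{-1}\sin r\,dr|\le2/R$ for $R'>R$, integration by parts shows that the range $r>R$ contributes $O(1/R)$, uniformly in $B$. On $(0,R]$ we have $g_B\to\pi/2$ boundedly. The right side of (10) therefore tends to $c_k(\pi/2)^{k+1}$, which is the stated value. $\square$

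### Proof of Lemma 3

For $u\in\Gamma$, every term of $\sum_s\chi(s)F(se^u)$ is non-negative, and those with $\chi(s)=-1$ are positive. The constant term of $F$ cancels from this sum. Hence, for some hidden node $\Theta(w\cdot x+b)$, the quantity

$$\Delta(u)=\sum_s\chi(s)\,\Theta\big(s\cdot(we^u)+b\big)$$

is non-zero. It suffices to show that $\operatorname{vol}\{\Delta\ne0\}\le\alpha_k$ for every node.

If some $w_i=0$, then $\Delta$ vanishes identically. Otherwise, for almost all $u$ none of the arguments is zero, and

$$\Delta(u)=\frac12\sum_s\chi(s)\operatorname{sgn}\big(s\cdot(we^u)+b\big).$$

If $b=0$, the terms for $s$ and $-s$ cancel, because $k$ is even. If $b\neq0$, the right side equals

$$-\operatorname{sgn}(b)\,K(-we^u/b)=\pm\kappa(u+v),\qquad v_i=\log|w_i/b|.$$

Up to a null set, $\{\Delta\ne0\}$ is therefore either empty or a translate of $\{\kappa\ne0\}$. $\square$

### Proof of Lemma 4

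All constants in this proof depend only on $k$ and $\eta$. Let $I=\int\kappa$, which is non-zero by Lemma 2, and put $\theta=\eta|I|/5$. By Lemma 1(iv), we can fix an integer $R_0\ge2$ with

$$2^k\operatorname{vol}\{u\in A\mid\|u\|\ge R_0-1\}\le\theta. \tag{11}$$

Enlarge $\Omega$ by $R_0$ on all sides to obtain a box $\Omega'$. Divide $\Omega'$ into cubic cells of side $1/q$, where $q$ is an integer to be chosen. We assume $q\ge q_0$ for a sufficiently large constant $q_0$. The set $P$ will contain one point $p_Z$ from the interior of each cell $Z$, and $\beta=q^{-k}/I$. We must arrange that

$$\Big|q^{-k}\sum_{p\in P}\kappa(t-p)-I\Big|\le5\theta\qquad\text{for all }t\in\Omega. \tag{12}$$

Define

$$R_1=q^{1/(2k)},\qquad R_{j+1}=\exp\big(R_j/(2k)\big)\quad(j\ge1).$$

For $q_0$ large, we have $R_1>R_0$ and $R_{j+1}\ge2kR_j$ for all $j\geq1$, and hence $R_{j+2}\ge e^{R_j}$. With $J=2\log^*(T+2R_0)\le C\log^*T$, it follows that $R_{J+1}$ is at least the diameter of $\Omega'$. We split the sum in (12) into three ranges. The estimates for the first two hold for every choice of the points $p_Z$.

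*Near points: $\|t-p\|\le R_0$.* Let $\varphi(u)=\kappa(u)$ for $\|u\|\le R_0$, and $\varphi(u)=0$ otherwise. The box $t-\Omega'$ contains the support of $\varphi$, so the near points contribute a Riemann sum for $\varphi$. Its distance from $\int\varphi$ is at most

$$\int_{\mathbb R^k}\ \sup_{\|v-u\|\le1/q}|\varphi(v)-\varphi(u)|\,du.$$

The function $\varphi$ is bounded, has bounded support, and is continuous almost everywhere. By dominated convergence, this integral is at most $\theta$ for $q\ge q_0$. By (11), $|\int\varphi-I|\le\theta$. The contribution of the near points is thus within $2\theta$ of $I$.

*Intermediate points: $R_0<\|t-p\|\le R_1$.* Suppose that $\kappa(t-p_Z)\ne0$ for such a point. By Lemma 1(i) and (ii), every $u\in t-Z$ satisfies

$$R_0-1\le\|u\|\le R_1+1,\qquad \rho(u)\le2e^{1-\|u\|}+2(k+1)/q.$$

Hence $u\in A$ or $\rho(u)\le4(k+1)/q$. By (11) and Lemma 1(iii), these cells have total volume at most

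$$2^{-k}\theta+CR_1^k/q=2^{-k}\theta+Cq^{-1/2}.$$

Each cell has volume $q^{-k}$, and $|\kappa|\le2^k$. For $q\ge q_0$, the intermediate points therefore contribute at most $2\theta$ in absolute value.

*Distant points: $\|t-p\|>R_1$.* Put $m=2k+2$. We show that $P$ can be chosen so that, for all $t\in\Omega$ and $1\le j\le J$,

$$\#\{p\in P\mid R_j<\|t-p\|\le R_{j+1},\ \kappa(t-p)\ne0\}<m. \tag{13}$$

Choose the points $p_Z$ independently and uniformly in their cells. Let $\Lambda_j=\Omega\cap e^{-R_j}\mathbb Z^k$, so that every point of $\Omega$ is within $e^{-R_j}$ of $\Lambda_j$. Consider a level $j\le J$, a point $z\in\Lambda_j$, and a set of $m$ cells, each at distance at most $R_{j+1}+1$ from $z$. The corresponding *bad event* is that

$$\rho(z-p_Z)\le(2k+4)e^{-R_j}\qquad\text{for each of these $m$ cells }Z.$$

If (13) fails for $t$ and $j$, take $z\in\Lambda_j$ within $e^{-R_j}$ of $t$. Lemma 1(i) and (ii) then show that a bad event occurs. It is therefore enough to avoid all bad events.

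By Lemma 1(iii), a bad event of level $j$ has probability at most $(Cq^ke^{-R_j})^m$. The number of bad events of level $j$ that involve a given cell is at most

$$(CR_{j+1}e^{R_j})^k\,(Cq^kR_{j+1}^k)^{m-1}.$$

Here the first factor counts the choices of $z$, and the second counts the choices of the other cells. Using $R_{j+1}^k=e^{R_j/2}$ and $q\le R_j^{2k}$, we see that the probabilities of these events add up to at most

$$Cq^{2km}R_{j+1}^{km}e^{(k-m)R_j}=Cq^{2km}e^{-R_j}\le CR_j^{4k^2m}e^{-R_j}.$$

Since $R_{j+1}\ge2R_j$, the sum of the last expression over all $j\ge1$ tends to zero as $R_1\to\infty$. For $q\ge q_0$ it is at most $1/(4m)$. Each bad event involves $m$ cells, so the probabilities of the bad events sharing a cell with it add up to at most $1/4$. Proposition 2 now gives a choice of $P$ satisfying (13).

For this choice, the distant points contribute at most $2^kmJq^{-k}$ in absolute value. Let $q$ be the least integer with $q\ge q_0$ for which this is at most $\theta$. The three estimates then give (12). Finally, $q^k\le C\log^*T$, so

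$$|P|=q^k\prod_{i=1}^k(T_i+2R_0)\le C\,T_1\cdots T_k\log^*T.\qquad\square$$

### Proof of Lemma 5

Every real function on $\{-1,1\}^n$ is a linear combination of products of distinct coordinates. It therefore suffices to express any product of more than $N$ distinct signs in terms of shorter products.

The linear parts of the functions in such a product are linearly dependent. Hence there are a non-empty set $S$ of its indices and non-zero numbers $a_i$ such that $\sum_{i\in S}a_if_i$ is constant. Negating the $a_i$ if necessary, we may assume that this constant is non-negative. At a point where no $f_i$ vanishes, some $i\in S$ then has $a_if_i>0$. Consequently,

$$\prod_{i\in S}\big(1-\operatorname{sgn}a_i\,\operatorname{sgn}f_i\big)=0.$$

Expanding this identity expresses $\prod_{i\in S}\operatorname{sgn}f_i$ as a linear combination of products over proper subsets of $S$. Substituting into the given product shortens it, and induction on the length completes the proof. $\square$
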